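\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\bD}{\mathbf D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bk}{\mathbf k}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}

\title{A Rotation-Free Proof of Causal Identification\\ in Latent Factor Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

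\maketitle

\begin{abstract}
Unmeasured confounders that act on many locations at once leave a low-rank trace in the covariances of exposures and outcomes. Wu and Franks (2025) showed that this trace, together with a rank condition on the interference neighborhoods, point identifies the causal effect functions. Their proof recovers an unknown rotation of the latent factors, and from it a matrix of biases. In this work, we give a simpler proof that recovers neither. Exposures outside a unit's neighborhood can be moved, with no causal effect on that unit, until the confounders have conditional mean zero, and at that point the naive regression is correct. Doing so for one unit per latent factor determines the effects at all units. The proof is self-contained, covers the theorem in full, and needs no smoothness of the effect functions. It also yields a closed-form identification formula and extends to confounders with an unknown, non-Gaussian distribution.
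\end{abstract}

\section{Introduction}

In spatiotemporal observational studies, the outcome at one location may respond to exposures at others, and exposures and outcomes may share causes that were never measured. A regression then mixes direct effects, spillovers and confounding bias, and further assumptions are needed to separate them \citep[see][for a review]{reich2021}. For example, \citet{gilbert2021} take the confounder to be a function of location, \citet{tang2026} study identifiability under spatial models for the confounder, and \citet{faruque2026} use proxy variables. In the panel literature, \citet{bai2009} describes unobserved heterogeneity with a few latent factors.

\citet{wu2025} assume that the same $M$ latent factors enter linearly into the exposures and the outcomes at $N$ locations. Their main result, Theorem~1, states that all causal effect functions are identified if enough exposures lie outside the interference neighborhoods. The proof builds on \citet{kang2023}, who index the possible biases by an orthogonal matrix. It invokes \citet{anderson1956} to determine two loading matrices up to rotation, and reduces the two rotations to one. It then differentiates the regression function to obtain some entries of a bias matrix. These entries fix the rotation, because a family of outer products spans the space of $M\times M$ matrices. Finally, the bias matrix is rebuilt and subtracted. We know of no other proof of the theorem.

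Our argument draws on work on negative controls. For multiple treatments and a scalar outcome, \citet{zheng2021} show that a contrast is unconfounded if it leaves the conditional mean of the confounders unchanged, and \citet[Section~3.2]{zheng2022} show that a full-rank set of negative control treatments identifies the effects. \citet{miao2023} obtain related results under completeness conditions. For a scalar treatment and multiple outcomes, \citet[Section~3.4]{zheng2024} carry the bias from a full-rank set of null control outcomes to the other outcomes, much as control genes are used by \citet{gagnon2012}. The covariance identity in our first step is classical \citep{albert1944,ihara1986}. We prove what we use from these sources.

\subsection{Contribution}

We show that the rotation can be left out of the argument altogether. Only two facts about the bias are needed: it vanishes on one identified subspace of $\mathbb R^N$, and it takes its values in another. The first fact identifies the effects at $M$ units, and the second carries identification to the rest. Each deduction concerns a single system of $M$ linear equations.

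This removes the parameterization of loadings by orthogonal matrices, the passage of a rotation through a matrix square root, the differentiation of the regression function, and the spanning argument in dimension $M^2$. The appeal to the Anderson--Rubin theorem is replaced by a one-line calculation. Beyond elementary linear algebra, we use only the formula for a Gaussian conditional distribution.

The theorem is due to \citet{wu2025}; our contribution is the proof, which is given in Appendix~\ref{sec:proofs}. As by-products, we obtain an explicit formula for the effects and an extension to non-Gaussian confounders, for which a bias matrix need not exist.

\section{Problem Setup}
\label{sec:setup}

Write $\bD,\bY\in\mathbb R^N$ for the exposures and outcomes at the units $\mathcal I=\{1,\dots,N\}$ in one period. Periods are independent replicates, so we omit the time index. As in \citet{wu2025}, all statements are conditional on observed covariates and locations, and $\bD$ is centered at its conditional mean, which is identified.

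Let $\bY(\bd)$ be the potential outcome under exposure $\bd$. The target is the causal effect function
\[
g(\bd)=\bigl(g_1(\bd),\dots,g_N(\bd)\bigr)^\top:=\E[\bY(\bd)],
\]
which we require only to be measurable. Interference is limited by given neighborhoods $\mathcal N_i\subseteq\mathcal I$.

\begin{assumption}[Neighborhood interference]
\label{asm:nbhd}
For each $i$, $g_i(\bd)$ depends only on $(d_j)_{j\in\mathcal N_i}$.
\end{assumption}

\noindent We call $g$ \emph{identified} if any two admissible models with the same law of $(\bD,\bY)$ have the same $g$ Lebesgue almost everywhere. For continuous effect functions, this means equality everywhere.

For a matrix $L$, we write $\col L$ for its column space, $L_i$ for its $i$th row, and $L_P$ for the submatrix with rows in $P$. The block of $\Sigma$ with rows $P$ and columns $Q$ is $\Sigma_{PQ}$.

\section{Factor Confounding}
\label{sec:factor}

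Section~\ref{sec:model} recalls the model, and Section~\ref{sec:identification} states the theorem and explains the idea of the proof. Section~\ref{sec:nongaussian} gives the extension to non-Gaussian confounders.

\subsection{Model Specification}
\label{sec:model}

The following assumption combines Assumptions~4 and~5 of \citet{wu2025}.

\begin{assumption}[Gaussian factor confounding]
\label{asm:model}
For some $B,\Gamma\in\mathbb R^{N\times M}$,
\begin{align}
\bD&=B\bU+\bm\xi, \label{eqn:exposure}\\
\bY&=g(\bD)+\Gamma\Sigma_{U\mid D}^{-1/2}\bU+\bm\varepsilon. \label{eqn:outcome}
\end{align}
Here $\bU\sim\mathrm N(0,I_M)$ and $\bm\xi\sim\mathrm N(0,\Lambda_D)$ are independent, and $\Sigma_{U\mid D}:=\Cov(\bU\mid\bD)$. Given $(\bU,\bD)$, the error $\bm\varepsilon$ has mean zero and covariance $\Lambda_Y$. The matrices $\Lambda_D\succ0$ and $\Lambda_Y$ are diagonal.
\end{assumption}

\noindent Let $\Sigma_D:=\Cov(\bD)$. Given $\bD=\bd$, the vector $\bU$ is Gaussian with mean $B^\top\Sigma_D^{-1}\bd$ and covariance $\Sigma_{U\mid D}=I_M-B^\top\Sigma_D^{-1}B$. Since $\det\Lambda_D=\det\Sigma_D\det\Sigma_{U\mid D}$, the condition $\Lambda_D\succ0$ says exactly that the inverses used in the original formulation exist.

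Put $R:=\Sigma_{U\mid D}^{-1/2}B^\top\Sigma_D^{-1}$. Taking moments in \eqref{eqn:exposure} and \eqref{eqn:outcome} gives the naive regression
\begin{equation}
m(\bd):=\E[\bY\mid\bD=\bd]=g(\bd)+\Gamma R\bd \label{eqn:mean}
\end{equation}
and the covariances
\begin{equation}
\Sigma_D=BB^\top+\Lambda_D,\qquad
\Cov\bigl(\bY-m(\bD)\bigr)=\Gamma\Gamma^\top+\Lambda_Y. \label{eqn:cov}
\end{equation}
The law of $(\bD,\bY)$ determines both covariances. It also determines $m$ almost everywhere, because $\bD$ has a positive density.

\subsection{Identification under Factor Confounding}
\label{sec:identification}

The two rank conditions below are Assumptions~6 and~7 of \citet{wu2025}.

\begin{assumption}[Row deletion]
\label{asm:rows}
For each $L\in\{B,\Gamma\}$ and each $i\in\mathcal I$, there are disjoint sets $P,Q\subseteq\mathcal I\setminus\{i\}$ of size $M$ such that $L_P$ and $L_Q$ are invertible.
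\end{assumption}

\begin{assumption}[Off-neighborhood rank]
\label{asm:rank}
There is a set $I_\star\subseteq\mathcal I$ of size $M$ such that
\begin{enumerate}
\item[(i)] $\Gamma_{I_\star}$ is invertible;
\item[(ii)] for each $i\in I_\star$, the columns of $R$ with indices outside $\mathcal N_i$ span $\mathbb R^M$.
\end{enumerate}
\end{assumption}

\begin{theorem}[\citealp{wu2025}]
\label{thm:main}
Under Assumptions~\ref{asm:nbhd}--\ref{asm:rank}, the causal effect function $g_i$ is identified for every $i\in\mathcal I$.
\end{theorem}

\noindent The idea is easiest to see when $g$ is continuous, so that $m$ is identified pointwise. The covariances \eqref{eqn:cov} determine the subspaces $\ker R$ and $\col\Gamma$. Take $i\in I_\star$ and any exposure $\bd$. By Assumption~\ref{asm:rank}(ii), we can alter $\bd$ outside $\mathcal N_i$ to reach a point $\bd^{(i)}\in\ker R$. Unit $i$ does not respond to the change, and there is no bias at the new point. Therefore
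\[
g_i(\bd)=g_i(\bd^{(i)})=m_i(\bd^{(i)}).
\]
We now know the coordinates in $I_\star$ of the bias $m(\bd)-g(\bd)$. By Assumption~\ref{asm:rank}(i), a vector in $\col\Gamma$ is determined by these coordinates, so
\begin{equation}
g(\bd)=m(\bd)-\Gamma\,\Gamma_{I_\star}^{-1}\Bigl(m_i(\bd)-m_i(\bd^{(i)})\Bigr)_{i\in I_\star}. \label{eqn:formula}
\end{equation}
Any basis of $\col\Gamma$ may be used in place of $\Gamma$ in this formula.

As in the original proof, the neighborhoods are given and are the same in the models being compared. The theorem would be false without this convention. For example, take $N=3$, $M=1$, $B=\Gamma=\mathbf 1$, $\Lambda_D=I_3$, and $\bm\varepsilon$ independent of $(\bU,\bD)$. With $s=d_1+d_2+d_3$, let $g(\bd)=(2d_1,\,2d_2-s,\,2d_3)^\top$. Given $\bD=\bd$, the confounding term is $W\mathbf 1$ with $W\sim\mathrm N(s/2,1)$. Since $s-W$ has the same law as $W$, replacing $(g,\Gamma)$ by $(g+s\mathbf 1,-\Gamma)$ leaves the observed law unchanged. Yet Assumption~\ref{asm:rank} holds in the first model with $I_\star=\mathcal N_1=\{1\}$, and in the second with $I_\star=\mathcal N_2=\{2\}$.

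\subsection{Non-Gaussian Confounders}
\label{sec:nongaussian}

\citet{wu2025} examine non-Gaussian confounders by simulation and leave the theory open. In that setting, $\E[\bU\mid\bD=\bd]$ is generally nonlinear, so the bias is no longer given by a matrix. If the exposure noise is Gaussian, however, the bias is still constant in the directions of $\ker R$. The reason is the familiar sufficiency of $B^\top\Lambda_D^{-1}\bD$ for $\bU$; \citet{stefanski1987} use the same device for measurement error. This is enough for our argument.

\begin{proposition}[Arbitrary confounder distribution]
\label{prop:nongaussian}
In Assumption~\ref{asm:model}, let $\bU$ have any unknown distribution with mean zero and covariance $I_M$, and define $\Sigma_{U\mid D}:=\E[\Cov(\bU\mid\bD)]$. Then Theorem~\ref{thm:main} still holds, with $R$ given by the same formula.
\end{proposition}

\section{Discussion}

We have shown that identification under factor confounding follows from two subspaces: the exposures at which the confounders have conditional mean zero, and the directions in which the confounders can move the outcomes. The proof also separates the roles of the assumptions. Row deletion is used only to identify these subspaces, so any other condition that identifies them would serve. The two parts of the off-neighborhood rank condition are used once each.

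Our results concern identification, and we make no claims about estimation. The points $\bd^{(i)}$ in \eqref{eqn:formula} may lie far in the tails of the exposure distribution when the off-neighborhood exposures carry little information about the confounders. Proposition~\ref{prop:nongaussian} retains Gaussian exposure noise and linearity in the confounders, and relaxing these conditions is left for future work.

\clearpage
\appendix

\section{Proofs}
\label{sec:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let tildes denote a second model with the same law of $(\bD,\bY)$, and put $\delta(\bd):=\tilde\Gamma\tilde R\bd-\Gamma R\bd$. By \eqref{eqn:mean}, $\delta=g-\tilde g$ almost everywhere. We fix $\bd$ and show that $\delta(\bd)=0$.

\medskip
\textbf{Step 1 (Two shared subspaces).}
Let $\Sigma$ be either covariance in \eqref{eqn:cov}, with loading matrix $L\in\{B,\Gamma\}$. Off the diagonal, both $LL^\top$ and $\tilde L\tilde L^\top$ agree with $\Sigma$. For the $i$th diagonal entry, take $P$ and $Q$ from Assumption~\ref{asm:rows}. As $\{i\}$, $P$ and $Q$ are disjoint,
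\[
\Sigma_{iQ}(\Sigma_{PQ})^{-1}\Sigma_{Pi}
=L_iL_Q^\top\,(L_PL_Q^\top)^{-1}\,L_PL_i^\top
=L_iL_i^\top .
\]
The same line holds for $\tilde L$, since the square matrices $\tilde L_P$ and $\tilde L_Q^\top$ have the invertible product $\Sigma_{PQ}$. Thus $LL^\top=\tilde L\tilde L^\top$. Because $\ker R=\ker(BB^\top\Sigma_D^{-1})$ and $\col\Gamma=\col(\Gamma\Gamma^\top)$, and likewise in the second model,
\[
\ker R=\ker\tilde R,\qquad \col\Gamma=\col\tilde\Gamma .
\]

\textbf{Step 2 (Units in $I_\star$).}
Let $i\in I_\star$. By Assumption~\ref{asm:rank}(ii), some $\bv$ that vanishes on $\mathcal N_i$ satisfies $R\bv=R\bd$. A shift by $\bv$ changes neither $g_i$ nor $\tilde g_i$, so $\delta_i(\bx+\bv)=\delta_i(\bx)$ for almost every $\bx$, and $\delta_i(\bv)=0$ by linearity. Also $\delta(\bd-\bv)=0$, because $\bd-\bv\in\ker R=\ker\tilde R$. Hence $\delta_i(\bd)=0$.

\medskip
\textbf{Step 3 (All units).}
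Since $\col\tilde\Gamma=\col\Gamma$, we have $\delta(\bd)=\Gamma\ba$ for some $\ba\in\mathbb R^M$. Step~2 says that $\Gamma_{I_\star}\ba=0$. By Assumption~\ref{asm:rank}(i), $\ba=0$, and so $\delta(\bd)=0$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:nongaussian}}

\begin{proof}
\textbf{Step 1 (The bias function).}
Let $\varphi$ be the density of $\bm\xi$, which is positive, bounded and continuous. The law of $\bU$ given $\bD=\bd$ is its marginal law reweighted by $\varphi(\bd-B\bu)$. The two laws have the same null sets, so neither is concentrated on an affine hyperplane, and $\Sigma_{U\mid D}\succ0$. The conditional mean
\[
\mu(\bd):=\E[\bU\mid\bD=\bd]=\frac{\E[\bU\,\varphi(\bd-B\bU)]}{\E[\varphi(\bd-B\bU)]}
\]
is continuous by dominated convergence. Thus $m=g+b$, where $b:=\Gamma\Sigma_{U\mid D}^{-1/2}\mu$ is continuous, takes values in $\col\Gamma$, and satisfies $\E[b(\bD)]=0$. The covariances \eqref{eqn:cov} are unchanged, since $\Cov(\bU-\mu(\bD))=\Sigma_{U\mid D}$.

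\medskip
\textbf{Step 2 (Invariance along $\ker R$).}
Let $\bk\in\ker R$ and $\bz:=\Sigma_D^{-1}\bk$. Then $B^\top\bz=0$, so $\bk=\Sigma_D\bz=\Lambda_D\bz$, and therefore $B^\top\Lambda_D^{-1}\bk=0$. It follows that
\[
\frac{\varphi(\bd+\bk-B\bu)}{\varphi(\bd-B\bu)}
=\exp\Bigl(-\bk^\top\Lambda_D^{-1}\bd-\tfrac12\bk^\top\Lambda_D^{-1}\bk\Bigr)
\]
does not depend on $\bu$. Hence $b(\bd+\bk)=b(\bd)$ for every $\bd$.

\medskip
\textbf{Step 3 (Identification of $g$).}
Given a second model with the same observed law, put $\delta:=\tilde b-b$. This function is continuous and equals $g-\tilde g$ almost everywhere. Step~1 of the preceding proof applies unchanged, so the models share $\ker R$ and $\col\Gamma$.

Fix $i\in I_\star$ and $\bd$, and choose $\bv$ vanishing on $\mathcal N_i$ with $R\bv=R\bd$. The equality $\delta_i(\bx+\bv)=\delta_i(\bx)$ holds for almost every $\bx$, and so for all $\bx$ by continuity. Together with invariance along $\ker R$, this gives
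\[
\delta_i(\bd)=\delta_i(\bd-\bv)=\delta_i(0).
\]
Thus $\delta_i$ is constant, and the constant is $\E[\delta_i(\bD)]=0$. Finally, $\delta(\bd)$ lies in $\col\Gamma$ and vanishes on $I_\star$, so $\delta(\bd)=0$ by Assumption~\ref{asm:rank}(i).
\end{proof}

\end{document}
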